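# PRIOR SYMMETRY AND THE ALMOST SURE OPTIMALITY OF CATEGORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker predicts, one at a time, the entries of a binary array whose distribution is invariant to relabelling rows and columns. The order of the entries is fixed in advance and has no repetitions. Pęski (2011) studied a categorization algorithm that puts prior weight $\alpha_k$ on $k$ categories. He showed that its time-averaged distance from the informed Bayesian forecast vanishes in expectation, provided that the average number of observations per row or column diverges. He left almost sure convergence open. I remove the condition on the data and settle the almost sure question. Almost sure convergence holds for all symmetric distributions and all orders if and only if the weights satisfy an explicit growth condition. For nonincreasing weights, the condition is $\alpha_k\ge\exp(-\exp(k^C))$ for some $C$ and all large $k$. With $\alpha_k=2^{-k}$ and no aggregate shock, the probability of a given average discrepancy decays faster than every power of time, and no learning rule guarantees any particular superpolynomial rate. For arrays with three indices, no learning rule converges almost surely for all symmetric distributions and all orders.

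## 1. INTRODUCTION

A decision maker (DM) faces a stream of questions of the form "will customer $i$ like movie $j$?" She announces a probability and then hears the answer. She believes that the names of customers and movies carry no information, but she does not know how tastes are distributed. One way to proceed is to sort customers and movies into categories and to pool the answers within each pair of categories.

Pęski (2011) gave this heuristic a rational foundation. In any symmetric environment, his categorization algorithm eventually forecasts like a Bayesian who knows the true distribution. His theorem has two limitations, which Table 1 illustrates.

| Stream | Questions |
|---|---|
| Dense | Every customer in a growing list is asked about every movie in an equally long list. |
| Sparse | Each customer is asked about three movies and leaves. |
| Concentrated | A small panel answers a very long list of questions and is then replaced by a new panel. |

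*Table 1. Three streams of questions.*

First, the theorem assumes a *sufficient data condition*: the average number of observations per customer or movie tends to infinity. This excludes the sparse stream. Second, the conclusion holds only in expectation. It allows a DM who, with probability one, is far from the Bayesian infinitely often. Pęski reports in his Appendix C that he could not prove the bound needed for almost sure convergence. The concentrated stream shows that the difficulty is real. Sooner or later a very unusual panel arrives, and for a while it supplies most of the data.

This paper removes both limitations. Throughout, outcomes are binary, the stream does not depend on the answers, and no question is repeated.

> **Argument 1.** Categorization is optimal in expectation along every stream of questions, and the convergence is uniform over streams.

In a sparse stream, the DM never learns the category of any individual customer. Neither does the informed Bayesian, and in the long run the DM loses nothing relative to that benchmark.

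> **Argument 2.** Categorization is almost surely optimal in all symmetric environments and along all streams exactly when, after $t$ observations, the DM's prior allows her at least $(\log t)^c$ categories, for some $c>0$.

Section 4.3 gives the precise condition. Geometric and polynomial weights satisfy it. Some weights permitted by Pęski violate it, and for these the almost sure statement is false even with sufficient data. It is also false for the fixed-$k$ half of his theorem.

> **Argument 3.** The guarantee is close to the limit of what any learning rule can offer.

With geometric weights and no aggregate shock, the probability of a given average discrepancy decays faster than every power of $t$. No rule can promise a particular faster rate. If questions have three features instead of two, no rule is almost surely optimal in all symmetric environments and along all streams.

## 2. RELATED LITERATURE

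The closest work is Pęski (2011). The model, the algorithm and the use of step functions to approximate a symmetric distribution are his. References to his numbered statements follow the manuscript version of that paper.

The study of merging begins with Blackwell and Dubins (1962). Lehrer and Smorodinsky (1996) show that a bound on relative entropy implies almost sure convergence of time-averaged forecasts. Pęski's open inequality (C.2) is their hypothesis. Noguchi (2015) characterizes the sets of measures with which some prior merges weakly. Ryabko (2010) shows that, for prediction in expected average divergence, a countable mixture succeeds whenever any predictor does. These general results do not say whether a given prior merges with all symmetric arrays. Fortini and Petrone (2024) survey prediction under exchangeability.

In statistics, categorization is known as block modelling or biclustering. Gao, Lu, Ma, and Zhou (2016) obtain minimax rates for estimating a biclustered matrix whose entries are missing completely at random. Herbster, Pasteris, and Tse (2019) bound mistakes and regret in online matrix completion. Bhatt, Wang, Wang, and Wang (2020) compress fully observed block models with boundedly many blocks at the optimal expected length, even when the blocks cannot be recovered. Here the distribution is an arbitrary symmetric one, the observed entries form an arbitrary set, and the benchmark is the exact Bayesian forecast along the realized path.

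Several tools are borrowed. The tail bound in Lemma 2 uses the colouring and Hölder argument of Janson (2004), which goes back to Hoeffding (1963). Rates whose constants may depend on the distribution are studied by Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021). Hiding random tables on sets of small probability is a classical source of lower bounds (Devroye (1982)). The counterexample for rapidly decaying weights must deal with the behavior of misspecified posteriors described by Berk (1966) and by Grünwald and van Ommen (2017).

## 3. PRIOR SYMMETRY

Let $X=\mathbb N\times\mathbb N$ be the set of *instances*. The two coordinates of an instance are its *features*, which I call its row and its column. A *state of the world* is a map $\theta:X\to\{0,1\}$. A distribution $\omega$ over states is *symmetric* if it is invariant under separate permutations of the rows and of the columns.

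A *kernel* is a Borel function $W:[0,1]^2\to[0,1]$. It generates a symmetric distribution $\omega_W$ as follows. Draw independent uniform variables $\xi_i$ for the rows and $\zeta_j$ for the columns. Given these, let the outcomes be independent, with $\theta(i,j)=1$ with probability $W(\xi_i,\zeta_j)$.

By the theorem of Aldous (1981) and Hoover (1982) (see Kallenberg (2005), Chapter 7), every symmetric $\omega$ has the form

$$\omega=\int_0^1\omega_z\,dz,\qquad \omega_z:=\omega_{W_z},\tag{3.1}$$

where $W_z(\xi,\zeta)$ is jointly measurable in its three arguments. The variable $z$ is an *aggregate shock*. I impose no regularity on kernels.

## 4. CATEGORIZATION

### 4.1. Model of learning

An *instance process* $\bar x=(x_1,x_2,\dots)$ is a deterministic sequence of distinct instances. Write $y_t=\theta(x_t)$ and $y^t=(y_1,\dots,y_t)$. For a distribution $\mu$ over states, $\mu(y^t)$ denotes the probability of these outcomes.

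A *learning rule* $l$ maps $x_1,\dots,x_s$ and $y^{s-1}$ to a forecast $l(s)\in[0,1]$ of the event $y_s=1$. The Bayesian rule of $\mu$ is $l_\mu(s)=\mu(y_s=1\mid y^{s-1})$. The *discrepancy* of $l$ in environment $\omega$ is

$$\Delta_t(l,\omega)=\frac1t\sum_{s\le t}|l(s)-l_\omega(s)|.$$

Almost sure convergence of $\Delta_t$ to zero is known as *almost weak merging*.

Let $d_t^1$ and $d_t^2$ count the distinct rows and columns in $x_1,\dots,x_t$. The *sufficient data condition* is $t/(d_t^1+d_t^2)\to\infty$. Let $D_t$ be the largest number of times that a single row or column occurs in $x_1,\dots,x_t$. Logarithms are natural.

### 4.2. Categorization algorithm

Define $\omega^k$ as follows. Each row $i$ and each column $j$ independently receives a uniform category, $c^1(i)$ or $c^2(j)$, in $\{1,\dots,k\}$. A $k\times k$ table $\rho$ is filled with independent uniform numbers from $[0,1]$. Given these, outcomes are independent, and $\theta(i,j)=1$ with probability $\rho(c^1(i),c^2(j))$. The *$k$-categorization algorithm* is $l^k=l_{\omega^k}$.

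Let $\alpha=(\alpha_k)$ be a probability vector with infinitely many positive entries. The *adaptive categorization algorithm* is

$$l_C=l_{\omega_C},\qquad \omega_C=\sum_k\alpha_k\omega^k .$$

Pęski's Theorem 1 says that, for symmetric $\omega$ and under the sufficient data condition, $\lim_k\lim_tE\Delta_t(l^k,\omega)=0$ and $\lim_tE\Delta_t(l_C,\omega)=0$.

### 4.3. Optimality of categorization

For real $t\ge1$, let

$$\kappa(t)=\max\{k\le t:\ \alpha_k\ge e^{-t}\},$$

with $\kappa(t)=1$ if the set is empty. Roughly, this is the largest number of categories whose prior penalty can be overcome by $t$ observations.

**Definition 1.** The weights satisfy the *growth condition* if

$$\liminf_{t\to\infty}\frac{\log\kappa(t)}{\log\log t}>0 .$$

For nonincreasing weights, this is equivalent to $\alpha_k\ge\exp(-\exp(k^C))$ for some $C>0$ and all large $k$. In one direction, take $k=\lfloor(\log t)^{1/C}\rfloor$. In the other, if $\kappa(t)\ge(\log t)^c$, take $t=\exp(k^{1/c})$. The condition fails for $\alpha_k\propto\exp(-\exp(e^k))$.

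**Theorem 1.**

1. *For any weights and any symmetric $\omega$,*
$$\lim_{k\to\infty}\limsup_{t\to\infty}\ \sup_{\bar x}E_\omega\Delta_t(l^k,\omega)=0,\qquad \lim_{t\to\infty}\ \sup_{\bar x}E_\omega\Delta_t(l_C,\omega)=0 .$$

2. *The following are equivalent.*

   (a) *The weights satisfy the growth condition.*

   (b) *For every symmetric $\omega$ and every $\bar x$,*
   $$\liminf_{t\to\infty}\frac1t\log\frac{\omega_C(y^t)}{\omega(y^t)}\ge0\quad\omega\text{-almost surely}.\tag{4.1}$$

   (c) *For every symmetric $\omega$ and every $\bar x$, $\Delta_t(l_C,\omega)\to0$ $\omega$-almost surely.*

   (d) *The conclusion of* (c) *holds for every symmetric $\omega$ and every $\bar x$ that satisfies the sufficient data condition.*

3. *If the growth condition fails, there are a kernel $W$ and an instance process satisfying the sufficient data condition such that, $\omega_W$-almost surely,*
$$\limsup_{t\to\infty}\Delta_t(l,\omega_W)\ge\frac1{12}\quad\text{for }l=l_C\text{ and for every }l=l^k .$$

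Inequality (4.1) is Pęski's (C.2). The proofs are in Appendices A and B. They rest on three observations.

First, the DM need not pay for identifying the category of each feature. Pęski's proof charges $\log k$ per feature, which is why it needs sufficient data. But the true variables $\xi_i,\zeta_j$ are themselves uniform, so the DM's prior over assignments is already almost correct. Summing over all assignments removes nearly all of the charge.

Second, a fixed step function cannot serve along every path, because a few unusual rows may dominate the sample. I give each frequently observed row a category of its own, and I refine the column categories so that they record how a column interacts with these rows. Columns are treated in the same way. With $K$ categories, one can accommodate on the order of $\log K$ such features. The remaining features are spread thinly enough that the approximation fails with probability at most $K^{-A}$, for any given $A$ and all large $K$. Under the growth condition, these probabilities are summable over the dates $t=2^m$.

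Third, without the growth condition, unusual panels arrive infinitely often, and the DM cannot afford the categories needed to describe them. This alone does not prove part 3, because an average of poor theories can forecast well. I show that, at most dates, the posterior concentrates near a single poor theory.

The counterexample needs features that dominate the sample. A mild bound on their frequency restores almost sure convergence for all weights.

**Proposition 1.** *Suppose that $D_t=O(t/\log\log t)$. For any weights and any symmetric $\omega$, $\omega$-almost surely,*
$$\Delta_t(l_C,\omega)\to0\quad\text{and}\quad\lim_{k\to\infty}\limsup_{t\to\infty}\Delta_t(l^k,\omega)=0 .$$

### 4.4. Speed of learning

The next result concerns environments without an aggregate shock.

**Theorem 2.**

1. *Suppose that $\liminf_t\log\kappa(t)/\log t>0$, as is the case for $\alpha_k=2^{-k}$. For every kernel $W$ and all $\varepsilon,A>0$,*
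$$\sup_{\bar x}\ \omega_W\Big(\sup_{s\ge t}\Delta_s(l_C,\omega_W)>\varepsilon\Big)=O(t^{-A}).$$

2. *For every sequence $A_t\to\infty$, there is an instance process satisfying the sufficient data condition with the following property. For every learning rule $l$, there is a kernel $W$ such that*
$$\omega_W\big(\Delta_t(l,\omega_W)>1/6\big)\ge t^{-A_t}\quad\text{for infinitely many }t .$$

The constant in part 1 depends on $W$, $\varepsilon$, $A$ and the weights. In particular, the last date at which the discrepancy exceeds $\varepsilon$ has finite moments of all orders, with bounds that do not depend on the instance process.

### 4.5. Payoffs

Suppose that the DM takes an action $a_s$ and receives $u(a_s,y_s)$. Assume that $|u|\le\bar u$ and that a best response to each forecast exists. Let $a_s^C$ be a best response to $l_C(s)$.

**Corollary 1.** *Assume the growth condition. For every symmetric $\omega$, every $\bar x$, and every behavior in which $a_s$ is a function of $y^{s-1}$,*
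$$\liminf_{t\to\infty}\frac1t\sum_{s\le t}\big(u(a^C_s,y_s)-u(a_s,y_s)\big)\ge0\quad\omega\text{-almost surely}.$$

*Proof.* The $s$th term has nonnegative mean under the forecast $l_C(s)$. Hence its conditional mean under $\omega$ is at least $-4\bar u\,|l_C(s)-l_\omega(s)|$. Apply Theorem 1 and the strong law for bounded martingale differences. □

The competing behavior may be designed with knowledge of $\omega$ and $\bar x$. The comparison is between realized payoffs.

## 5. EXTENSIONS

*Stochastic instance process.* The positive results extend, by conditioning, to random instance processes that are independent of $\theta$. I make no claim about instances chosen in response to past outcomes.

*Three features.* Let $X=\mathbb N^3$, and call $\omega$ symmetric if it is invariant under separate permutations of the three coordinates. Pęski (2011, Section 6) states that a version of his theorem survives with more than two features. The almost sure theorem does not survive, even when data are plentiful.

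**Theorem 3.** *There is an instance process in $\mathbb N^3$ with the following properties. For each pair of coordinates, $x_1,\dots,x_t$ contain only $o(t)$ distinct pairs of features. For every learning rule $l$, there is a symmetric $\omega$ such that $\limsup_t\Delta_t(l,\omega)\ge1/6$, $\omega$-almost surely.*

With two features, fixing an unusual row leaves an exchangeable sequence, which is easy to learn. With three, fixing an unusual feature leaves a matrix, which can be arbitrarily complex. The proof is in Appendix B.4.

## APPENDIX A. PROOFS OF THE POSITIVE RESULTS

For $p\in[0,1]$, write $p[1]=p$ and $p[0]=1-p$.

### A.1. From likelihoods to forecasts

The first lemma is a quantitative form of the criterion of Lehrer and Smorodinsky (1996). Its proof uses the standard Hellinger supermartingale.

**Lemma 1.** *Let $\mu$ give positive probability to every finite history. For any distribution $\omega$ and any $\varepsilon>0$,*
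$$\omega\Big(\Delta_t(l_\mu,\omega)>\varepsilon,\ \ \mu(y^t)\ge e^{-\varepsilon^2t/2}\omega(y^t)\Big)\le e^{-\varepsilon^2t/4}.$$

*Proof.* For $p,q\in[0,1]$,
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le e^{-(p-q)^2/2}.$$
Therefore
$$Z_t=\sqrt{\frac{\mu(y^t)}{\omega(y^t)}}\ \exp\Big(\frac12\sum_{s\le t}(l_\mu(s)-l_\omega(s))^2\Big)$$
is an $\omega$-supermartingale with $Z_0=1$. On the event in the lemma, the sum of squares is at least $\varepsilon^2t$, so $Z_t\ge e^{\varepsilon^2t/4}$. Apply Markov's inequality. □

By the Borel–Cantelli lemma, $\omega$-almost surely, for every rational $\varepsilon>0$,

$$\liminf_t\frac1t\log\frac{\mu(y^t)}{\omega(y^t)}>-\frac{\varepsilon^2}2\quad\Longrightarrow\quad\limsup_t\Delta_t(l_\mu,\omega)\le\varepsilon.\tag{A.1}$$

### A.2. The main estimate

**Lemma 2.** *Fix a kernel $W$ and $\eta,A>0$. There are constants $K_0$ and $C$ such that, for all $K\ge K_0$, all $\bar x$ and all $t$,*
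$$\omega_W\Big(\exists s\le t:\ \log\frac{\omega^K(y^s)}{\omega_W(y^s)}<-\eta t-CK^2\Big)\le\min\{K^{-A},e^{-At/D_t}\}+2te^{-\eta t/4}.$$

*Proof.* **Step 1: Approximation.** Choose an integer $L\ge2$ with $7/L\le\eta/4$. Put $\gamma=\eta/(4\log 2L)$, and choose $p\in(0,1)$ with $2p^\gamma\le L^{-4A}$.

Round $W$ to the nearest of the $L$ values $(2n-1)/(2L)$, $n=1,\dots,L$, and call the result $\tilde W$. Step functions on square grids are dense in $L^1$. Approximating $\tilde W$ by one of them and rounding again, we find an integer $J$ and a function $U$ with the following properties. It takes values in the same $L$-point set, it is constant on the cells of the $J\times J$ grid, and $B=\{U\ne\tilde W\}$ has measure at most $p$.

Let $h=\lfloor\log K/(2\log L)\rfloor$, so that $L^h\le\sqrt K$. Choose $K_0\ge2$ so that, for $K\ge K_0$,

$$h\ge\frac{\log K}{4\log L},\qquad JL^h+h\le\frac KL,\qquad K^{2h}\le e^{K^2}.\tag{A.2}$$

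Call a feature *heavy* if it occurs more than $t/h$ times in $x_1,\dots,x_t$, and *light* otherwise. There are at most $h$ heavy rows and at most $h$ heavy columns. For $\tau\le t$ and $x_\tau=(i,j)$, put

$$W_\tau=W(\xi_i,\zeta_j),\qquad V_\tau=\begin{cases}U(\xi_i,\zeta_j)&\text{if }i\text{ and }j\text{ are both light},\\ \tilde W(\xi_i,\zeta_j)&\text{otherwise.}\end{cases}$$

For $s\le t$ and a fixed string $y^s$, define $Q(y^s)=E\prod_{\tau\le s}V_\tau[y_\tau]$, where the expectation is over $\xi$ and $\zeta$.

**Step 2: Categories imitate $Q$.** I claim that, for all $s\le t$ and all $y^s$,

$$\omega^K(y^s)\ge L^{-K^2}K^{-2h}(1-1/L)^{3t}\,Q(y^s).\tag{A.3}$$

Fix the variables of the heavy features. Give each heavy column its own name as a label. Give a light column $j$ the label consisting of the grid interval that contains $\zeta_j$ and the vector $(\tilde W(\xi_i,\zeta_j))_{i\text{ heavy}}$. The labels of light columns are i.i.d. and take at most $JL^h$ values. Label the rows in the same way. All labels are independent, and $V_\tau=v(\sigma,\sigma')$ for a fixed function $v$ of the row label $\sigma$ and the column label $\sigma'$ of $x_\tau$.

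Reserve disjoint sets of column categories: one category for each heavy column, and $\lceil(1-1/L)Kw\rceil$ categories for each light label of probability $w$. The total is at most $K-K/L+JL^h+h\le K$. Do the same for rows.

Consider the tables $\rho$ such that, whenever a row category is reserved for $\sigma$ and a column category for $\sigma'$, the corresponding entry lies in
$$\big[(1-1/L)v(\sigma,\sigma'),\ (1-1/L)v(\sigma,\sigma')+1/L\big].$$
These tables have prior probability at least $L^{-K^2}$. Each such entry gives both outcomes at least $1-1/L$ times their probability under $v(\sigma,\sigma')$.

Now take any configuration of labels for the features in $x_1,\dots,x_s$. At most $2t$ of these features are light. Under the uniform assignment, the probability that every feature receives a category reserved for its label is at least $K^{-2h}(1-1/L)^{2t}$ times the probability of the configuration. These events are disjoint for different configurations. On each of them, for a table as above, the likelihood of $y^s$ is at least $(1-1/L)^t\prod_{\tau\le s}V_\tau[y_\tau]$.

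Summing over configurations gives (A.3) with $Q$ replaced by its conditional version given the heavy variables. Integrating over those variables proves the claim.

**Step 3: Few instances are badly approximated.** Let $N$ count the dates $\tau\le t$ at which both features of $x_\tau=(i,j)$ are light and $(\xi_i,\zeta_j)\in B$. The instances with two light features are the edges of a bipartite graph. If it has no edges, then $N=0$. Otherwise its maximum degree $D$ is at most $\min\{t/h,D_t\}$.

By König's theorem, the edges split into $D$ matchings. Let $N_1,\dots,N_D$ be their contributions to $N$. Within a matching, the indicators of $B$ are independent, and each satisfies $Ep^{-\mathbf 1_B}\le2$. Hölder's inequality gives
$$Ep^{-N/D}\le\prod_{n\le D}\big(Ep^{-N_n}\big)^{1/D}\le2^{t/D}.$$
By Markov's inequality and (A.2),

$$\Pr(N>\gamma t)\le(2p^\gamma)^{t/D}\le L^{-4At/D}\le\min\{K^{-A},e^{-At/D_t}\}.\tag{A.4}$$

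**Step 4: $Q$ imitates $\omega_W$.** Draw $(\xi,\zeta,y^t)$ from the true model, and let $\Lambda_s=\prod_{\tau\le s}V_\tau[y_\tau]/W_\tau[y_\tau]$. Then
$$E[\Lambda_s^{-1}\mid\xi,\zeta]=\prod_{\tau\le s}\Big(\frac{W_\tau^2}{V_\tau}+\frac{(1-W_\tau)^2}{1-V_\tau}\Big)=\prod_{\tau\le s}\Big(1+\frac{(W_\tau-V_\tau)^2}{V_\tau(1-V_\tau)}\Big).$$
Every factor is at most $2L$. At a date not counted by $N$, we have $|W_\tau-V_\tau|\le1/(2L)$ and $V_\tau(1-V_\tau)\ge1/(4L)$, so the factor is at most $1+1/L$. On $\{N\le\gamma t\}$, the product is therefore at most $e^{t/L+\eta t/4}$. Hence
$$\Pr\big(N\le\gamma t,\ \Lambda_s<e^{-t/L-\eta t/2}\big)\le e^{-\eta t/4}.$$

Next,
$$E\Big[\Lambda_s\frac{\omega_W(y^s)}{Q(y^s)}\Big]\le\sum_{y^s}\frac{\omega_W(y^s)}{Q(y^s)}\,E\prod_{\tau\le s}V_\tau[y_\tau]=1 .$$
So $Q(y^s)/\omega_W(y^s)\ge e^{-\eta t/4}\Lambda_s$, except with probability at most $e^{-\eta t/4}$.

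Take a union bound over $s\le t$, and use (A.2)–(A.4) and $\log(1-1/L)\ge-2/L$. Outside an event whose probability is bounded as in the lemma, for all $s\le t$,
$$\log\frac{\omega^K(y^s)}{\omega_W(y^s)}\ge-(1+\log L)K^2-\frac{7t}L-\frac{3\eta t}4\ge-(1+\log L)K^2-\eta t.\qquad\square$$

### A.3. Proof of Theorem 1, part 1, and of (a) ⇒ (b) ⇒ (c) ⇒ (d)

Use the representation (3.1). By Markov's inequality, for every $z$ and $\lambda>0$,

$$\omega_z\big(\omega(y^t)>\lambda\,\omega_z(y^t)\big)\le1/\lambda.\tag{A.5}$$

*Part 1.* Fix $\varepsilon>0$ and define
$$f_t(\mu,z)=\sup_{\bar x}\ \omega_z\big(\mu(y^t)<e^{-\varepsilon^2t/4}\omega_z(y^t)\big).$$
The supremum is over countably many initial segments, so it is measurable in $z$. Lemma 1 and (A.5) give
$$\sup_{\bar x}E_\omega\Delta_t(l_\mu,\omega)\le\varepsilon+2e^{-\varepsilon^2t/4}+\int_0^1f_t(\mu,z)\,dz.$$

Apply Lemma 2 to $W_z$ with $\eta=\varepsilon^2/8$ and $A=1$. It gives $\limsup_tf_t(\omega^k,z)\le1/k$ for all $k\ge K_0(z)$. Since $\omega_C\ge\alpha_k\omega^k$, the same bound holds for $f_t(\omega_C,z)$ whenever $\alpha_k>0$. There are infinitely many such $k$, so $f_t(\omega_C,z)\to0$. The reverse Fatou lemma and dominated convergence give both limits, because $\varepsilon$ is arbitrary.

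*(a) ⇒ (b).* Fix $z$, $\bar x$ and $\eta>0$. For $t=2^m$, take $K=\kappa(t^{1/3})$. By the growth condition, there is $c>0$ such that $K\ge m^c$ for all large $m$. For large $m$ we also have $K^2\le t^{2/3}$ and $\alpha_K\ge\exp(-t^{1/3})$.

Apply Lemma 2 to $W_z$ with $A=2/c$. The exceptional probabilities are summable in $m$. Hence, $\omega_z$-almost surely, for all large $m$ and all $s\in(t/2,t]$,
$$\log\frac{\omega_C(y^s)}{\omega_z(y^s)}\ge-\eta t-Ct^{2/3}-t^{1/3}\ge-2\eta s-o(s).$$

By (A.5) and the Borel–Cantelli lemma, $\omega(y^s)\le s^2\omega_z(y^s)$ for all large $s$, $\omega_z$-almost surely. Letting $\eta\downarrow0$ along a sequence, the event in (4.1) has $\omega_z$-probability one. This event does not depend on $z$, so it has $\omega$-probability one.

Implication (b) ⇒ (c) follows from (A.1), and (c) ⇒ (d) is immediate. Implication (d) ⇒ (a) follows from part 3, which is proved in Appendix B.2. □

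### A.4. Proof of Proposition 1

Suppose that $D_t\le C_0t/\log\log t$ for large $t$. Apply Lemma 2 to $W_z$ with $A=2C_0$ and a fixed $k\ge K_0(z,\eta)$. The term $e^{-At/D_t}$ is at most $(\log t)^{-2}$, which is summable along $t=2^m$. As above,
$$\liminf_s\frac1s\log\frac{\omega^k(y^s)}{\omega(y^s)}\ge-2\eta\quad\omega_z\text{-almost surely}.$$
Thus the lower limit of the left side as $k\to\infty$ is nonnegative, $\omega_z$-almost surely for every $z$, and so $\omega$-almost surely. Because $\omega_C\ge\alpha_k\omega^k$, inequality (4.1) holds as well. Apply (A.1). □

### A.5. Proof of Theorem 2, part 1

Take $K=\kappa(t^{1/3})$. There is $c>0$ such that $K\ge t^c$ for large $t$. Apply Lemma 2 with $\eta=\varepsilon^2/4$ and exponent $(A+1)/c$. For large $t$,
$$\eta t+CK^2+\log(1/\alpha_K)\le\varepsilon^2t/2 .$$
By Lemma 1, uniformly in $\bar x$,
$$\omega_W\big(\Delta_t(l_C,\omega_W)>\varepsilon\big)\le t^{-A-1}+2te^{-\eta t/4}+e^{-\varepsilon^2t/4}.$$
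Sum this bound over all dates from $t$ on. □

## APPENDIX B. PROOFS OF THE NEGATIVE RESULTS

### B.1. A common construction

*The kernel.* For each *level* $\ell=1,2,\dots$, I will choose an integer $M=M_\ell$ and a binary matrix $G_\ell$ with $M$ columns and
$$r=r_\ell=\lceil100\log(M+1)\rceil$$
rows. I omit the index $\ell$ when it is clear.

Partition $[0,1]$, up to a null set, into intervals $I_{\ell,i}$, $i\le r_\ell$, of length $2^{-\ell}/r_\ell$. Separately, divide $[0,1]$ into $M+1$ equal intervals, and let $b_\ell(\zeta)\in\{0,\dots,M\}$ be the index of the one containing $\zeta$. Call this index the *type* of the column. For $\xi\in I_{\ell,i}$, define
$$W(\xi,\zeta)=G_\ell(i,b_\ell(\zeta)),\qquad\text{with the convention }G_\ell(i,0)=1/2 .$$

*The instance process.* The process is a sequence of rectangles. Each rectangle uses new rows and new columns. It is presented column by column, with its rows in a fixed order.

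There are two kinds of rectangles. The $m$th *filler* is an $m\times m$ square. A *block* of level $\ell$ has $r_\ell$ rows and some number $n\ge r_\ell$ of columns. Before the blocks of level $\ell$, further fillers are presented until the elapsed time first reaches a number $S_\ell$. If $S_\ell$ is large relative to the earlier choices, this happens at a time in $[S_\ell,2S_\ell]$.

In both applications, $r_\ell\to\infty$ and $r_\ell=o(S_\ell)$. This implies the sufficient data condition. Both sides of the rectangles tend to infinity, so the rectangles completed by date $t$ contain $o(t)$ features. If the current rectangle has $r$ rows, it adds at most $r+t/r+1=o(t)$ features.

*Active blocks.* A block of level $\ell$ is *active* if its row variables fall one into each of $I_{\ell,1},\dots,I_{\ell,r}$. Blocks are active independently, each with probability

$$2^{-\ell r}\,r!/r^r\ge e^{-2\ell r}.\tag{B.1}$$

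The *error* of a rule on a block is the average of $|l(s)-y_s|$ over the dates of the block. If a block ends at date $t$ and occupies at least half of the first $t$ dates, then

$$\Delta_t(l,\omega)\ge\tfrac12\big(\text{error of }l-\text{error of }l_\omega\big).\tag{B.2}$$

**Lemma 3.** *Suppose that an active block of level $\ell$ has $n\ge100(\ell+\log r)$ columns, at most $n/100$ of which have type 0. Then the error of $l_{\omega_W}$ on the block is at most $0.03$.*

*Proof.* Under $\omega_W$, the outcomes of the block are independent of the earlier outcomes. Since $1-p\le-\log p$, the sum of the absolute errors is at most minus the logarithm of the probability of the block's outcomes. By considering only the realized row intervals and column types, this probability is at least $(2^{-\ell}/r)^r(M+1)^{-n}2^{-rn/100}$. So the error is at most
$$\frac{\ell+\log r}n+\frac{\log(M+1)}r+\frac1{100}\le0.03.\qquad\square$$

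### B.2. Proof of Theorem 1, part 3

**Step 1: Parameters.** Because the growth condition fails, we can choose $T=T_\ell$ as large as we wish, given the earlier levels, with
$$\kappa(T)\le K:=\lceil(\log T)^{1/\ell^2}\rceil .$$
Take $T$ large enough that $K>\ell+1$. Set $M=K^2$ and $S=T^{1/9}$. Level $\ell$ has one block of width $n$ for each power of two $n\in[T^{1/8},T^{1/4}]$, in increasing order.

All statements below are for large $\ell$. Each block occupies at least half of the dates up to its end, and the level ends before date $T^{1/3}-r$. Since $r=O(\log K)=O(\ell^{-2}\log\log T)$,

$$M,\quad 2^r,\quad e^{2\ell r}\quad\text{are all }(\log T)^{o(1)}.\tag{B.3}$$

There are at least $\frac18\log T$ blocks. By (B.1), the probability that none is active is at most $\exp(-\frac18\sqrt{\log T})$. This is summable in $\ell$.

The construction depends on the weights only through $(T_\ell)$. The argument below applies to every probability vector of weights whose function $\kappa$ satisfies $\kappa(T_\ell)\le K_\ell$ for large $\ell$. This includes the point mass at any $k$, so it covers $l^k$ as well as $l_C$.

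**Step 2: Choice of $G_\ell$.** For a partition $\mathcal R$ of $\{1,\dots,r\}$, define a distribution $\mu_{\mathcal R}$ on $\{0,1\}^r$. Each part draws an independent uniform success probability, and the bits are conditionally independent with the success probabilities of their parts. Since

$$\int_0^1p^j(1-p)^{m-j}\,dp=\Big((m+1)\binom mj\Big)^{-1}\ge4^{-m},\tag{B.4}$$

we have $\mu_{\mathcal R}(a)\ge4^{-r}$ for every $a\in\{0,1\}^r$.

Let $\mathcal Q$ consist of the distributions $\mu_{\mathcal R}$ and of all mixtures of at most $K$ product distributions on $\{0,1\}^r$. Each $q\in\mathcal Q$ defines a *guessing strategy*: after a prefix $b$, guess that the next bit is 1 if and only if $q(b1)\ge q(b0)$. Here $q(b)$ is the probability of the prefix $b$.

I use the following form of Warren's (1968) theorem, given by Goldberg and Jerrum (1995). If $m\ge v$, then $m$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edm/v)^v$ sign vectors in $\{-,0,+\}^m$.

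For mixtures, the differences $q(b1)-q(b0)$ are $2^r-1$ polynomials of degree at most $r+1$ in $K(r+1)$ variables. Hence $\mathcal Q$ defines at most $e^{Kr^2}+r^r$ guessing strategies.

Fill $G_\ell$ with independent fair bits. For a fixed strategy and a fixed order of the rows, the number of wrong guesses over all $M$ columns is binomial with parameters $rM$ and $1/2$. It is below $0.45\,rM$ with probability at most $e^{-rM/200}$. Since $M=K^2$ and $r=O(\log K)$,
$$r!\,\big(e^{Kr^2}+r^r\big)\,e^{-rM/200}<1 .$$
We can therefore fix $G_\ell$ so that

$$\text{for every order of its rows, every strategy from }\mathcal Q\text{ misguesses at least }45\%\text{ of its entries.}\tag{B.5}$$

For the finitely many small levels, choose $G_\ell$ arbitrarily.

**Step 3: The DM's theories.** Consider the first active block of level $\ell$, and let $n$ be its width. Condition on the row variables of the blocks of this level and on all outcomes preceding this block. Under $\omega_W$, the columns of the block are i.i.d. with a law $\nu$ on $\{0,1\}^r$. With probability $M/(M+1)$, a column is a uniformly chosen column of $G_\ell$, with rows in a fixed order. Otherwise it is uniform on $\{0,1\}^r$. In particular,
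$$\nu(a)\ge\nu_0:=2^{-r}/(M+1)\quad\text{for all }a .$$

Now consider the DM's prior $\omega_C$. Given $k$, $\rho$ and the categories $c_1,\dots,c_r$ of the block's rows, the columns of the block are independent of the earlier outcomes. They are i.i.d. with law
$$q(a)=\frac1k\sum_{c=1}^k\prod_{i\le r}\rho(c_i,c)[a_i].$$
Call $q$ *tame* if some $q'\in\mathcal Q$ satisfies $0.99\le q(a)/q'(a)\le1.01$ for all $a$. There are three cases.

- If $k\le K$, then $q\in\mathcal Q$.
- The values $K<k\le T$ have total weight at most $Te^{-T}$, by the definition of $\kappa$.
- If $k>T$, condition on $c_1,\dots,c_r$, and let $\mathcal R$ be the partition they induce. Then $q(a)$ is an average of $k$ i.i.d. variables in $[0,1]$ with mean $\mu_{\mathcal R}(a)\ge4^{-r}$. By Hoeffding's inequality, $q$ fails to be tame with probability at most $2^{r+1}\exp(-2\cdot10^{-4}\,16^{-r}T)$.

By (B.3), the prior probability that $q$ is not tame is at most $e^{-\sqrt T}$. By (B.4), every history of length $s$ has $\omega_C$-probability at least $4^{-s}$. So after every history in the block,

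$$\text{the posterior probability that }q\text{ is not tame is at most }4^{T^{1/3}}e^{-\sqrt T}\le1/4.\tag{B.6}$$

**Step 4: The posterior concentrates at most dates.** After $j$ columns of the block, the posterior of $q$ depends on them only through the vector $\mathbf m_j$ that counts each pattern $a$. Write $E_{\mathbf m}$ for the posterior expectation given counts $\mathbf m$, and put
$$\pi_{\mathbf m}(a)=E_{\mathbf m}q(a),\qquad g_a(\mathbf m)=\log\pi_{\mathbf m}(a).$$
In column $j+1$, the DM's forecasts are the conditional probabilities of $\pi_{\mathbf m_j}$.

Given $k$ and all categories, the DM forecasts by Laplace's rule of succession. So at date $s$ she gives each outcome probability at least $1/(s+1)$. Consequently, for counts with total at most $n$,
$$-\Gamma\le g_a\le0,\qquad\Gamma:=r\log T .$$

Let $e_a$ be the unit vector of pattern $a$. By Bayes' rule,
$$H(\mathbf m):=\sum_a\big(g_a(\mathbf m+e_a)-g_a(\mathbf m)\big)=\sum_a\log\frac{E_{\mathbf m}[q(a)^2]}{(E_{\mathbf m}q(a))^2},$$
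and each term is nonnegative.

Under the true distribution, $\mathbf m_j$ is multinomial. The law of $\mathbf m_j+e_a$ has density $m_a/((j+1)\nu(a))$ with respect to the law of $\mathbf m_{j+1}$. This density has mean one and variance at most $1/((j+1)\nu_0)$. Therefore
$$\big|Eg_a(\mathbf m_j+e_a)-Eg_a(\mathbf m_{j+1})\big|\le\frac{\Gamma}{\sqrt{(j+1)\nu_0}} .$$
Summing over $j$ and $a$, and telescoping, gives
$$\sum_{j<n}EH(\mathbf m_j)\le2^r\,\Gamma\,\big(1+2\sqrt{n/\nu_0}\big).$$

Call $j$ *settled* if $H(\mathbf m_j)\le10^{-5}$. By Markov's inequality, (B.3) and $n\ge T^{1/8}$, at least $99\%$ of the indices $j<n$ are settled, except with probability at most $T^{-1/20}$.

**Step 5: The DM's error.** Let $j$ be settled, and write $\pi=\pi_{\mathbf m_j}$. The posterior variances of $q(a)/\pi(a)$ sum to at most $e^{H(\mathbf m_j)}-1\le2\cdot10^{-5}$. By Chebyshev's inequality, with posterior probability at least $0.8$, we have $|q(a)/\pi(a)-1|\le0.01$ for all $a$.

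By (B.6), some tame $q$ has this property. Hence there is $q'\in\mathcal Q$, determined by the past, such that
$$\frac{0.99}{1.01}\le\frac{\pi(a)}{q'(a)}\le\frac{1.01}{0.99}\quad\text{for all }a .$$
Whenever the strategy of $q'$ guesses wrongly, $q'$ gives the realized bit conditional probability at most $1/2$. The DM then gives it probability at most $\frac12(1.01/0.99)^2<0.53$, so her absolute error exceeds $0.47$. By (B.5), the conditional expectation of her average error in column $j+1$ is at least
$$\frac M{M+1}\cdot0.45\cdot0.47\ge0.21 .$$

Apply the Azuma–Hoeffding inequality to the average errors of the $n$ columns. Except with probability $T^{-1/20}+e^{-cn}$, for an absolute constant $c>0$, the DM's error on the block is at least $0.99\cdot0.21-0.005>0.2$.

By Hoeffding's inequality, the probability that more than $n/100$ columns have type 0 is also exponentially small in $n$. Outside this event, Lemma 3 bounds the Bayesian's error by $0.03$.

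All the exceptional probabilities are summable in $\ell$. By (B.2), almost surely, every sufficiently high level contains a date $t$ with $\Delta_t\ge(0.2-0.03)/2>1/12$. □

### B.3. Proof of Theorem 2, part 2

Let level $\ell$ have a single block of width $n=n_\ell$, and set $M=n^3$ and $S=n/2$. Choose $n$ large relative to the earlier levels, and so large that $A_t\ge603\ell$ for all $t\ge n$. The block ends at a date $t_\ell\ge n$ and occupies at least half of the dates up to $t_\ell$. The instance process does not depend on the matrices $G_\ell$.

Let $F_\ell$ be the event that the block is active and that the columns used up to date $t_\ell$ have distinct nonzero types $b_\ell$. There are at most $2n$ such columns. The event depends only on $\xi$ and $\zeta$, and for large $\ell$ it has probability at least $\frac12e^{-2\ell r}$.

Fix a learning rule $l$, and fill all the matrices $G_\ell$ with independent fair bits. Condition on any $(\xi,\zeta)\in F_\ell$. The outcomes of the block are distinct entries of $G_\ell$, and no earlier instance has used any of them. They are therefore fair bits, independent of each other and of the past.

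Each $|l(s)-y_s|$ in the block thus has conditional mean $1/2$. By the Azuma–Hoeffding inequality, the error of $l$ is below $0.4$ with probability at most $e^{-0.02rn}$. These bounds are summable in $\ell$. By Fubini's theorem, there is a realization of $(G_\ell)$ for which
$$\Pr\big(\text{error of }l\text{ on block }\ell\text{ is below }0.4\ \big|\ F_\ell\big)\to0 .$$

Let $W$ be the corresponding kernel. On $F_\ell$, Lemma 3 applies. Using (B.2) and $r\le301\log n$, we obtain, for all large $\ell$,
$$\omega_W\big(\Delta_{t_\ell}(l,\omega_W)>1/6\big)\ge\tfrac14e^{-2\ell r}\ge n^{-603\ell}\ge t_\ell^{-A_{t_\ell}}.\qquad\square$$

### B.4. Proof of Theorem 3

*The environment.* At level $\ell$, set $r=\ell$. Choose a power of two $N=N_\ell$ that is large relative to the earlier levels and satisfies $\log_2N\ge\ell e^{2\ell^2}$. Let $M=N^{11}$, and let $G_\ell$ be a binary $r\times M\times M$ array.

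Define the intervals $I_{\ell,i}$ as before. Let the type $b_\ell$ now index a division of $[0,1]$ into $M$ equal intervals. Give every feature an independent uniform variable. An instance whose features have variables $(\xi,\zeta,\zeta')$, with $\xi\in I_{\ell,i}$, has outcome $G_\ell(i,b_\ell(\zeta),b_\ell(\zeta'))$. For each choice of the arrays, this defines a symmetric $\omega$.

*The instance process.* Replace rectangles by boxes with new features. In each box, the first coordinate changes fastest and the third slowest. The $m$th filler is an $m\times m\times m$ cube, and $S=N^{3/2}$. Level $\ell$ has blocks of size $r\times n\times n$ for $n=N,2N,4N,\dots,N^2$. For large $\ell$, each block occupies at least half of the dates up to its end, and the level ends before date $N^5$.

The first $s$ instances of an $r\times n\times n$ box contain at most
$$rn+(s/n+r)+(s/r+1)$$
distinct pairs of features. All sides of the boxes tend to infinity. For every box, including the fillers, $rn$ is negligible relative to the starting date. Hence the first $t$ instances contain $o(t)$ distinct pairs.

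*The errors.* Call a block active if the variables of its first features fall one into each $I_{\ell,i}$. By (B.1), level $\ell$ has an active block except with probability at most $e^{-\ell}$. Except with probability at most $2/N$, the second features used by the end of the level have distinct types $b_\ell$, and so do the third features.

Fix a rule $l$, and fill all the arrays with independent fair bits. Condition on feature variables for which both of these events occur. The outcomes of the first active block are distinct, previously unused entries of $G_\ell$. As in Appendix B.3, the error of $l$ on this block is at least $0.4$, except with probability at most $e^{-0.02rN^2}$.

For any fixed arrays, the outcomes of an active block are independent of the past and have $\omega$-probability at least $(2^{-\ell}/r)^rM^{-2n}$. As in Lemma 3, the Bayesian's error is at most
$$\frac{r(\ell+\log r)+2n\log M}{rn^2},$$
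which tends to zero because $n\ge N$ and $M=N^{11}$.

The exceptional probabilities are summable in $\ell$. By the Borel–Cantelli lemma and (B.2), $\limsup_t\Delta_t(l,\omega)\ge1/6$ almost surely under the joint law of the arrays and the feature variables. By Fubini's theorem, there is a realization of the arrays for which this holds $\omega$-almost surely. □
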